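# Deep Narrow Boltzmann Machines Approximate Any Distribution One Cycle at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Montúfar's theorem that deep Boltzmann machines with $n$ units per layer are universal approximators, including both of its depth bounds. We show that one layer, whose weights are essentially a diagonal plus a skew-symmetric matrix, can raise the unnormalized probabilities of $2n$ states by arbitrary amounts and preserve all others. Covering the state space by such sets proves the theorem. The argument uses no feedforward networks, no Gray codes, and no results on restricted Boltzmann machines. It gives the sufficient depth $2^{n-1-\lfloor\log_2 n\rfloor}<2^n/n$ for every $n$.

## 1 Introduction

How far can depth make up for width in a stochastic neural network? The first test for a narrow architecture is whether, given enough layers, it can approximate every probability distribution on its visible units. The next question is how many layers this takes.

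A deep Boltzmann machine (DBM) (Salakhutdinov and Hinton, 2009) is a stack of layers of binary units, with undirected interactions between neighboring layers. Only the bottom layer is observed. Montúfar (2015) proved that DBMs whose hidden layers are as wide as the visible layer are universal approximators, and he bounded the required depth from above and below. In this paper we give a simpler proof of that theorem.

The original proof reduces the problem to directed networks. It splits a DBM in two and lets the upper part cancel the signal sent up by the lower part. It then applies three earlier results: an approximation theorem for restricted Boltzmann machines (RBMs), a lemma on moving probability mass with a feedforward layer, and a schedule for these moves built from shifted Gray codes. The schedule is needed because mass spreads from a small initial support, and a state has to receive mass before it can pass any on.

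Our starting point is that an undirected layer need not conserve mass. We begin with the constant function $1$ and raise its values until it is proportional to the target. One explicit layer does this on a cycle of $2n$ states. Since no value is ever zero and none is ever lowered, the cycles may overlap and may be treated in any order. They only have to cover the cube.

Several ideas from earlier work enter the argument. Layers that copy all but a few states were used for deep belief networks by Sutskever and Hinton (2008). Le Roux and Bengio (2010) let different units of one layer act on different states in parallel, and Montúfar and Ay (2011) refined their construction. Raising a few unnormalized probabilities while preserving the rest is how Le Roux and Bengio (2008) and Montúfar and Ay (2011) treat RBMs, where each such operation widens the hidden layer. Transfer matrices are standard in statistical physics (Kramers and Wannier, 1941). Our covering is the syndrome argument of Hamming (1950) in another basis; for related partitions of the cube see Ramras (1992). What we add is the layer of Proposition 3, which makes the raising strategy available at constant width. More recent work addresses other questions, namely exact representation by belief networks (Smirnov, 2026) and efficient representation by Boltzmann machines (Reinhart and De les Coves, 2026).

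Section 2 sets up the model and Section 3 states the theorem. Section 4 writes a DBM as a matrix product. Section 5 constructs the factors and completes the proof. Section 6 concludes. The proof does not use the Supplementary Material.

## 2 Definitions

Let $n\ge1$ and $X=\{-1,+1\}^n$. A DBM of width $n$ with $L$ hidden layers has joint distributions

$$
p(x^0,\dots,x^L)\;\propto\;\exp\Big(\sum_{l=0}^{L-1}(x^l)^\top W_l\,x^{l+1}+\sum_{l=0}^{L}b_l^\top x^l\Big),\qquad x^0,\dots,x^L\in X, \tag{1}
$$

with $W_l\in\mathbb R^{n\times n}$ and $b_l\in\mathbb R^n$. Units with values in $\{0,1\}$ give the same model, because an affine change of each unit's values preserves the form (1). We write $\mathrm{DBM}_{n,L}$ for the set of marginal distributions of the visible layer $x^0$.

A function on $X\times X$ is *biaffine* if it has the form $x^\top Wy+b^\top x+b'^\top y+\gamma$. We regard functions on $X$ as column vectors, and write $\mathbf 1$ for the constant function $1$. A bar over a set denotes its Euclidean closure.

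## 3 Universal Approximation

The model is a *universal approximator* if, for each distribution $q$ on $X$, the divergence $D(q\|p)=\sum_x q(x)\log\frac{q(x)}{p(x)}$ has infimum zero over $p\in\mathrm{DBM}_{n,L}$. This holds exactly when $\overline{\mathrm{DBM}_{n,L}}$ contains every distribution. Indeed, $p\to q$ implies $D(q\|p)\to0$, and the converse follows from Pinsker's inequality.

We prove the theorem of Montúfar (2015) in the following slightly stronger form.

**Theorem 1.** *The model $\mathrm{DBM}_{n,L}$ is a universal approximator if*

$$L\;\ge\;L_n:=2^{\,n-1-\lfloor\log_2n\rfloor}.$$

*In particular, it is one if $n\le n':=2^k+k+1$ for an integer $k\ge1$ and $L\ge\frac{2^{n'}}{2(n'-\log_2 n'-1)}$. Conversely, universal approximation requires $L\ge\frac{2^n-(n+1)}{n(n+1)}$.*

The last two sentences are the original statement. (For $k=0$ its denominator vanishes and it asserts nothing.)

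## 4 Multiplicative Structure

A *layer matrix* is an $X\times X$ matrix with entries $K(x,y)=\exp E(x,y)$, where $E$ is biaffine. Let $\mathcal K$ be the set of layer matrices.

**Proposition 2.** *If a distribution $q$ is a positive multiple of $K_L\cdots K_1\mathbf 1$, with $K_1,\dots,K_L\in\overline{\mathcal K}$, then $q\in\overline{\mathrm{DBM}_{n,L}}$.*

*Proof.* We have

$$(K_L\cdots K_1\mathbf 1)(x^0)=\sum_{x^1,\dots,x^L}K_L(x^0,x^1)\cdots K_1(x^{L-1},x^L).$$

If all factors lie in $\mathcal K$, the summand has the form (1), so the normalized sum lies in $\mathrm{DBM}_{n,L}$. The general case follows by continuity of matrix multiplication and normalization. ∎

## 5 Cycle Analysis

For $c\in X$ and $0\le j\le n$, let $c^{(j)}$ be $c$ with its first $j$ entries negated. Flipping the entries $1,\dots,n$ in order, and then doing so again, traverses the *cycle*

$$\Gamma(c):\qquad c^{(0)}\to c^{(1)}\to\dots\to c^{(n)}=-c^{(0)}\to-c^{(1)}\to\dots\to-c^{(n)}=c^{(0)}.$$

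It consists of the $2n$ distinct states $\pm c^{(0)},\dots,\pm c^{(n-1)}$. We write $v^-$ for the predecessor of a state $v$ on the cycle.

### 5.1 Raising the values on a cycle

**Proposition 3.** *Let $0<f\le g$ be functions on $X$ that agree outside a cycle $\Gamma(c)$. Then $g=Kf$ for some $K\in\overline{\mathcal K}$.*

*Proof.* Negating the same coordinates of $x$ and $y$ preserves biaffine functions, so we may assume $c=(1,\dots,1)$. Define

$$
m_j(y)=\sum_{i<j}(1+y_iy_j)+\sum_{i>j}(1-y_iy_j),
\qquad
H(x,y)=\sum_{j=1}^n(1-x_jy_j)\,m_j(y).
$$

In $\sum_j m_j(y)$ each product $y_iy_j$ occurs once with each sign, so this sum equals $n(n-1)$. Using $y_j^2=1$, we get

$$
H(x,y)=n(n-1)-\sum_{j=1}^n x_j\Big((n-1)y_j+\sum_{i<j}y_i-\sum_{i>j}y_i\Big). \tag{2}
$$

Hence $H$ is biaffine.

All terms in the definitions of $m_j$ and $H$ are nonnegative. Moreover, $m_j(y)=0$ exactly when $y_i=-y_j$ for all $i<j$ and $y_i=y_j$ for all $i>j$, that is, when $y=\pm c^{(j-1)}$. So $H(x,y)=0$ exactly when $y=\pm c^{(j-1)}$ for every $j$ with $x_j\ne y_j$. For a given $y$, at most one $j$ satisfies $y=\pm c^{(j-1)}$, and flipping that entry is the next step of the cycle. Thus $H\geq0$, and its zeros are the pairs $(y,y)$ with $y\in X$ and the pairs $(v,v^-)$ with $v\in\Gamma(c)$.

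Next we give each step its own weight. The step into $\sigma c^{(j)}$, where $\sigma=\pm1$ and $1\le j\le n$, is the only one that changes entry $j$ from $\sigma$ to $-\sigma$. Given numbers $a(v)>0$ for $v\in\Gamma(c)$, the biaffine function

$$
G(x,y)=\sum_{j=1}^n\sum_{\sigma=\pm1}\frac{(1-\sigma x_j)(1+\sigma y_j)}{4}\,\log a\big(\sigma c^{(j)}\big)
$$

therefore satisfies $G(y,y)=0$ and $G(v,v^-)=\log a(v)$.

As $t\to\infty$, the layer matrices with entries $\exp(G(x,y)-tH(x,y))$ converge to the matrix $K$ with

$$K(y,y)=1,\qquad K(v,v^-)=a(v),\qquad\text{all other entries }0.$$

So $K\in\overline{\mathcal K}$. Since $\overline{\mathcal K}$ is closed, this also holds when some $a(v)$ are zero. Now $(Kf)(v)=f(v)+a(v)f(v^-)$ on the cycle, and $Kf=f$ elsewhere. The choice $a(v)=(g(v)-f(v))/f(v^-)$ gives $Kf=g$. ∎

### 5.2 Covering the cube

**Proposition 4.** *The set $X$ is a union of $L_n$ cycles.*

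*Proof.* Let $r=\lfloor\log_2n\rfloor$ and $e=(1,\dots,1)$. Under entrywise multiplication, $Y=\{x\in X:x_n=1\}$ is a vector space over $\mathbb F_2$ with zero element $e^{(0)}$ and basis $e^{(1)},\dots,e^{(n-1)}$. Since $2^r\le n$, there is a linear map $\varphi:Y\to\mathbb F_2^r$ that takes all $2^r$ values on $e^{(0)},\dots,e^{(n-1)}$. Its kernel has $2^{n-1-r}=L_n$ elements.

Given $x\in Y$, choose $j<n$ with $\varphi(e^{(j)})=\varphi(x)$. Then $c=x\,e^{(j)}$ lies in the kernel, and $x=c^{(j)}$. So both $x$ and $-x$ lie on $\Gamma(c)$. Hence the cycles $\Gamma(c)$ with $c\in\ker\varphi$ cover $X=Y\cup(-Y)$. ∎

### 5.3 Proof of Theorem 1

*Sufficient depth.* Let $L\ge L_n$. Strictly positive distributions are dense, so it is enough to approximate a strictly positive $q$. Put $g=q/\min_xq(x)$, so that $g\geq 1$. By Proposition 4 there are cycles $\Gamma_1,\dots,\Gamma_L$ covering $X$, with repetitions allowed.

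Let $f_l$ equal $g$ on $\Gamma_1\cup\dots\cup\Gamma_l$ and $1$ elsewhere. Then $\mathbf 1=f_0\le f_1\le\dots\le f_L=g$, and $f_l$ agrees with $f_{l-1}$ outside $\Gamma_l$. Proposition 3 gives $K_l\in\overline{\mathcal K}$ with $f_l=K_lf_{l-1}$. Hence $g=K_L\cdots K_1\mathbf 1$, and $q\in\overline{\mathrm{DBM}_{n,L}}$ by Proposition 2.

The second sufficient condition implies the first. Indeed, $L_n$ is nondecreasing in $n$ and $k\le\log_2n'<n'-1$, so

$$
L_n\le L_{n'}\le\frac{2^{n'}}{2\cdot2^k}=\frac{2^{n'}}{2(n'-k-1)}\le\frac{2^{n'}}{2(n'-\log_2n'-1)}.
$$

*Necessary depth.* We count parameters as in the original proof, taking care that the count applies to the closure. The model (1) has $N=Ln^2+(L+1)n$ parameters, and each visible probability is a rational function of their $N$ exponentials.

Suppose $N<2^n-1$, and fix $2^n-1$ of the states. More than $N$ rational functions of $N$ variables are algebraically dependent. So some nonzero polynomial in the probabilities of these states vanishes on $\mathrm{DBM}_{n,L}$, and hence on its closure. It cannot vanish on all distributions, for which these probabilities fill a set with nonempty interior in $\mathbb R^{2^n-1}$. Thus universal approximation requires $N\ge2^n-1$, which is the stated bound. ∎

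## 6 Conclusion

The universality of narrow DBMs follows from one identity and one covering. The weight matrix in identity (2) is $(n-1)I$ plus a skew-symmetric matrix. The skew-symmetric part contributes nothing when $x=y$, so all states are copied with the same weight and no upward signal has to be canceled. The same part creates ties at exactly $2n$ transitions, whose weights can then be chosen freely.

We have treated binary units only. The gap of order $n$ between the sufficient and the necessary depth is not addressed by this construction.

## Supplementary Material

### Comparison with the feedforward proof

| Task | Montúfar (2015) | This paper |
|---|---|---|
| Initialize the top layer | Cited approximation theorem for RBMs | The constant function $\mathbf 1$ |
| Act with one layer | Cited lemma on sharing probability mass | Proposition 3 |
| Handle the upward signal | Hadamard factorization and cancellation | Not needed |
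| Reach every state | Cited schedule of shifted Gray codes | An unordered cover (Proposition 4) |

For $n=2^k+k+1$ with $k\ge2$, both constructions use $2^{n-1-k}$ hidden layers. Between these widths the original bound rounds $n$ up, and ours does not. At $n=8$, for example, the original condition asks for $277$ hidden layers, while $L_8=16$.

### Exact representation

Smirnov (2026) uses Brouwer's fixed point theorem to pass from approximation to exact representation in belief networks. His argument applies to our construction. It shows that for $L\ge L_n$ every strictly positive $q$ lies in $\mathrm{DBM}_{n,L}$ itself.

Put $g^*=2q/\min_x q(x)$ and $B=\{g:\|g-g^*\|_\infty\le1\}$, so that $g\ge1$ on $B$. Fix the cycles in Section 5.3. The step weights $a(v)$ of each $K_l$ then depend continuously on $g\in B$. Let $K_{l,t}\in\mathcal K$ have entries $\exp(G-tH)$, formed with the weights $a(v)+1/t$. Then $K_{l,t}\to K_l$ uniformly on $B$ as $t\to\infty$.

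Consequently the continuous maps $F_t(g)=K_{L,t}\cdots K_{1,t}\mathbf 1$ converge to the identity uniformly on $B$. For large $t$, the map $g\mapsto g^*+g-F_t(g)$ sends $B$ into itself and so has a fixed point. At that point $F_t(g)=g^*$, which represents $q$ with finite parameters.
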